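\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Exact Beta Divergence Densities Beyond\\ the Gaussian, Gamma and Inverse Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized beta divergence of a variance function $v$ gives an explicit likelihood when the total mass of $v(x)^{-1/2}\exp\{-d_\beta(x,\mu)/\varphi\}$ is free of $\mu$, that is, when the renormalized saddlepoint approximation is exact. By Daniels' theorem, only the Gaussian, gamma and inverse Gaussian models have this property at all sample sizes. We show that this list is far from complete at any one sample size. For every small dispersion we construct a fourth exact model, on a bounded interval, and we classify all exact models of uniformly small skewness. We then construct an infinite-dimensional family of infinitely divisible exact models on the half-line, indexed by a periodic function. For uniformly small skewness, exactness at two dispersions restores Daniels' conclusion.
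\end{abstract}

\section{Introduction}

A divergence becomes a likelihood only after its base measure is known. Y{\i}lmaz \cite{yilmaz} attached to each variance function $v$ the generalized beta divergence
\begin{align*}
 d_\beta(x,\mu)=\int_\mu^x\frac{x-t}{v(t)}\,dt ,
\end{align*}
identified it with half of the unit deviance, and wrote the density of an exponential dispersion model as $g(x,\varphi)\exp\{-d_\beta(x,\mu)/\varphi\}$. The divergence is explicit in $v$. The factor $g$ generally requires a Fourier inversion, and for many $v$ it does not exist. Yet $g$ is needed as soon as two divergences are to be compared on the same data. The usual substitute leads to
\begin{align}\label{eq.density}
 f(x;\mu)=\frac{1}{\kappa\sqrt{2\pi\varphi\,v(x)}}\exp\{-d_\beta(x,\mu)/\varphi\}.
\end{align}
This is the renormalized saddlepoint approximation \cite{daniels54} and the $p^*$ formula \cite{bn83}. With $\kappa=1$ it is the extended quasi-likelihood \cite{nelder}, and with a power variance function it is used to select beta divergences from data \cite{dikmen}. We call $v$ {\it exact at $\varphi$} when one constant $\kappa$ makes \eqref{eq.density} a probability density for every $\mu$. This paper asks which variance functions are exact.

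The classical answer is that there are three: those of the Gaussian, gamma and inverse Gaussian models. It is due to Daniels \cite{daniels80}; see also Bl{\ae}sild and Jensen \cite{blaesild} and J{\o}rgensen \cite{jorgensen}. The proof expands the density of a sample mean in powers of $1/n$, so it uses exactness at arbitrarily large sample sizes $n$. Bartlett et al. \cite{bartlett} solved the dual problem, where one integrates over $\mu$, under the same kind of hypothesis. Daniels' result is commonly quoted with no reference to the sample size, for instance in \cite{tang}, and one might expect the hypothesis to be removable. Indeed, Bar-Lev, Bshouty and Letac \cite{bbl} characterized the same three models by a testing property of a single observation. Bar-Lev and Hoessly \cite{barlev26} discuss the gap between one and many sample sizes for related properties.

We show that the hypothesis cannot be removed. To our knowledge, the models below are the first univariate exact models outside Daniels' list. The results are the following.
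\begin{itemize}
\item For every small $\varphi$ there is an exact model on a bounded interval. Together with the Gaussian and gamma models, these are all the exact models of uniformly small skewness (Theorem~\ref{thm.bounded}).

\item Near the Gaussian point, their members attain every skewness $\rho_3$ and excess kurtosis $\rho_4$ with $\rho_4<\frac32\rho_3^2$. The classical models attain only the two curves $\rho_4=\frac32\rho_3^2$ and $\rho_4=\frac53\rho_3^2$.

\item Exact models form an infinite-dimensional set. For every large $N$ and every $1$-periodic function $P$ with $|P'|,|P''|\le N/2$, there is an infinitely divisible exact model on $(0,\infty)$ with
\begin{align*}
 v(x)\sim \tfrac12e^{N}x^3(\log x)^{-N/\log 2}\,e^{-P(\log_2\log x)},\qquad x\to\infty
\end{align*}
(Theorem~\ref{thm.half}). Hence Daniels' conclusion fails at each fixed sample size.

\item Under uniformly small skewness, exactness at any two dispersions already forces a classical model (Theorem~\ref{thm.two}).
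\end{itemize}

Sections II and III fix the notation and collect known facts. Section IV turns exactness into a translation invariant equation for the skewness. Section V solves this equation near the Gaussian model, and Section VI constructs the models on the half-line. The Appendix treats two dispersions.

\section{Notation}

Throughout, $\Omega$ is an open interval and $v:\Omega\to(0,\infty)$ is continuous. We do not assume in advance that $v$ is the variance function of any distribution. The letter $C$ denotes absolute positive constants, and $A\asymp B$ means $C^{-1}B\le A\le CB$.

For $\eta\ge0$, $\cX_\eta$ is the Banach space of continuous functions on $\R$ with finite norm $\|h\|_\eta=\sup_s e^{-\eta|s|}|h(s)|$. Thus $\|\cdot\|_0$ is the supremum norm. A {\it convolution operator} has the form $h\mapsto\int h(\cdot+r)\,m(dr)$ for a signed measure $m$, and its {\it symbol} is $\int e^{zr}m(dr)$. It is bounded on $\cX_0$ and $\cX_\eta$ when $\int e^{\eta|r|}|m|(dr)<\infty$.

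\section{Background}

\subsection{Beta Divergence and Dual Cumulant Function}

Let the canonical parameter $\theta(\mu)$ be a primitive of $1/v$, and let the dual cumulant function $\phi$ be a primitive of $\theta$. The cumulant function is given by $\psi(\theta(\mu))=\mu\theta(\mu)-\phi(\mu)$. Then $\psi'(\theta(\mu))=\mu$, $\psi''(\theta(\mu))=v(\mu)$, and \cite{yilmaz}
\begin{align}\label{eq.dual}
 d_\beta(x,\mu)=\int_\mu^x\{\theta(t)-\theta(\mu)\}\,dt=\phi(x)-x\theta(\mu)+\psi(\theta(\mu)).
\end{align}

\subsection{Saddlepoint Approximation}

The saddlepoint approximation to a law with cumulant generating function $k$ is
\begin{align}\label{eq.saddle}
 \{2\pi k''(t)\}^{-1/2}\exp\{k(t)-tx\},\qquad k'(t)=x .
\end{align}
It is {\it renormalized} by dividing by its integral over $x$. Daniels' theorem says that if the renormalized approximation to the mean of $n$ independent copies is the true density for every $n$, then the law is an affine image of a Gaussian, gamma or inverse Gaussian law. Our proofs do not use this theorem.

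\subsection{Standard Results}

We use the following facts.
\begin{enumerate}
\item By Binet's formula \cite[Ch.~5]{dlmf}, the Stirling ratio
\begin{align}\label{eq.binet}
 \kappa_\Gamma(\eps)=\frac{\Gamma(a)\,e^a a^{1/2-a}}{\sqrt{2\pi}},\quad a=\eps^{-2},\qquad \kappa_\Gamma(0)=1,
\end{align}
is continuous and strictly increasing in $|\eps|$, and $\kappa_\Gamma(\eps)=1+\eps^2/12+O(\eps^4)$.

\item With $\zeta=z(z-1)/2$, Stirling's series \cite[Ch.~5]{dlmf} gives, as $\varphi\to0$,
\begin{align}\label{eq.stirling}
 \log\frac{\varphi^z\,\Gamma(z+1/\varphi)}{\Gamma(1/\varphi)}
 =\varphi\zeta-\varphi^2\frac{\zeta(2z-1)}{6}+\varphi^3\frac{\zeta^2}{3}+O(\varphi^4).
\end{align}
This is uniform for bounded complex $z$ and $|\arg\varphi|\le\pi/4$, so it may be differentiated in both variables.

\item A continuous map of a nonempty closed convex subset of a Fr\'echet space into a compact part of that subset has a fixed point (Schauder--Tychonoff).

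\item A log-convex probability density on $(0,\infty)$ is infinitely divisible (Steutel's theorem; see \cite[Thm.~51.4]{sato}).
\end{enumerate}

\section{Basic Elements}

\subsection{Exact Variance Functions}

\begin{defn}\label{def.exact}
The function $v$ is exact at $\varphi>0$, with constant $\kappa<\infty$, if
\begin{align}\label{eq.exact}
 \int_\Omega\frac{\exp\{-d_\beta(x,\mu)/\varphi\}}{\sqrt{2\pi\varphi\,v(x)}}\,dx=\kappa\qquad\text{for all }\mu\in\Omega .
\end{align}
The family \eqref{eq.density} is then called an exact model.
\end{defn}

Exactness depends only on the product $\varphi v$. It is preserved, with the same $\kappa$, by invertible affine maps of $x$.

\begin{lem}\label{lem.nef}
An exact model is a natural exponential family with mean $\mu$ and variance $\varphi v(\mu)$, and each member equals its renormalized saddlepoint approximation. Moreover $v$ is real analytic, and $\theta(\mu)$ is unbounded at every finite endpoint of $\Omega$.
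\end{lem}

\begin{proof}
Put $h=\kappa^{-1}(2\pi\varphi v)^{-1/2}e^{-\phi/\varphi}$. By \eqref{eq.dual}, condition \eqref{eq.exact} reads
\begin{align*}
 \int_\Omega e^{\theta x/\varphi}h(x)\,dx=e^{\psi(\theta)/\varphi},\qquad\theta\in\theta(\Omega).
\end{align*}
So $f(\cdot;\mu)$ has cumulant generating function $k(t)=\{\psi(\theta(\mu)+\varphi t)-\psi(\theta(\mu))\}/\varphi$. This gives the mean, the variance and analyticity, and it turns \eqref{eq.saddle} into the integrand of \eqref{eq.exact}.

Suppose that the right endpoint $b$ and the limit $\theta(b-)$ are both finite. The Laplace transform of $h$ is then finite beyond $\theta(b-)$. By continuity, the tilted law at $\theta(b-)$ has mean $b$. This is impossible for a density on $\Omega$. The left endpoint is treated in the same way.
\end{proof}

\subsection{The Half Skewness $q(s)$}

For continuously differentiable $v$, put $\sigma=\sqrt{\varphi v}$ and introduce the variance stabilizing coordinate $s=\int dx/\sigma(x)$. Define
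\begin{align*}
 q(s)=\sigma'(x(s))=\frac{d\log\sigma}{ds}.
\end{align*}
In an exact model the third cumulant is $\varphi^2vv'$, so the member with mean $x(s)$ has skewness $2q(s)$.

\begin{lem}\label{lem.complete}
If $v$ is exact and $q$ is bounded, then $s$ ranges over all of $\R$.
\end{lem}

\begin{proof}
Near a finite end of the range of $s$, the function $\log\sigma$ would be bounded. Since $dx=\sigma\,ds$ and $d\theta=\varphi\,ds/\sigma$, both $x$ and $\theta$ would have finite limits there, contrary to Lemma~\ref{lem.nef}.
\end{proof}

Conversely, every $q\in\cX_0$ determines $\sigma$ and $x$ by integration, and so determines $\Omega$ and $\varphi v$ up to an increasing affine map. Translates of $q$ give the same model. The reflection $x\mapsto-x$ replaces $q(s)$ by $-q(-s)$.

Let $\mu=x(s)$ and $x=x(s+y)$. The standardized residual $Z=(x-\mu)/\sigma(\mu)$ and the scaled divergence $D=d_\beta(x,\mu)/\varphi$ are
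\begin{align}\label{eq.ZD}
 Z=\int_0^y\exp\Big\{\int_0^w q(s+r)\,dr\Big\}dw,\qquad
 D=\int_0^y\!\!\int_0^w\exp\Big\{\int_u^w q(s+r)\,dr\Big\}du\,dw .
\end{align}
If $\|q\|_0\le1/10$, then
\begin{align}\label{eq.dom}
 |Z|\le|y|e^{|y|/10},\qquad D\ge100\big(e^{-|y|/10}-1+|y|/10\big)\ge10|y|-100 .
\end{align}
For such $q$ and $0\le k\le4$, the moments
\begin{align*}
 M_k(s)=\frac1{\sqrt{2\pi}}\int_\R Z^ke^{-D}\,dy
\end{align*}
are bounded and continuous. Exactness is the equation $M_0\equiv\kappa$.

\begin{exam}\label{ex.gamma}
The function $q\equiv0$ gives the Gaussian model. A constant $q\equiv\eps\ne0$ gives $D=(e^{\eps y}-1-\eps y)/\eps^2$ and $M_0\equiv\kappa_\Gamma(\eps)$. This is the gamma model of shape $\eps^{-2}$ when $\eps>0$, and its mirror image when $\eps<0$. The inverse Gaussian model has $q(s)=-3/s$ on $s<0$, which is unbounded.
\end{exam}

\subsection{The Exactness Equation}

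The map $q\mapsto M_0$ is smoothing. We pass to an equivalent equation in which $q(s)$ also appears outside the integrals. Put
\begin{align*}
 \cF[q]=M_3+3M_2-2M_0-2q\,(M_1+M_2).
\end{align*}

\begin{lem}\label{lem.equiv}
Let $\|q\|_0\le1/10$. Then $M_0\equiv\kappa$ if and only if $\cF[q]\equiv\kappa$.
\end{lem}

\begin{proof}
At fixed $x$ we have $\partial_sD=-Z$ and $\partial_sZ=-1-qZ$. Hence
\begin{align}\label{eq.rec}
 M_k'=M_{k+1}-kM_{k-1}-kqM_k .
\end{align}
It follows that
\begin{align}\label{eq.factor}
 \cF[q]=U+U',\qquad U=2M_1+M_2=M_0+2M_0'+M_0''+qM_0' .
\end{align}
So $M_0\equiv\kappa$ implies $\cF[q]\equiv\kappa$.

If $\cF[q]\equiv\kappa$, then $U\equiv\kappa$ because $U$ is bounded. The bounded function $u=M_0-\kappa$ has bounded derivative $M_1$ and solves $u''+2u'+u=-qu'$. Therefore
\begin{align*}
 u(s)=-\int_0^\infty re^{-r}(qu')(s-r)\,dr,\qquad
 u'(s)=-\int_0^\infty(1-r)e^{-r}(qu')(s-r)\,dr .
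\end{align*}
The second formula gives $\|u'\|_0\le\frac15\|u'\|_0$, so $u'=0$. The first then gives $u=0$.
\end{proof}

\section{Exact Models on a Bounded Interval}

The gamma model and its mirror image have the same constant $\kappa$. We show that two small solutions of $\cF[q]\equiv\kappa$ cannot cross, and that one solution passes through each initial value. A new solution is then trapped between the two gamma solutions. Truncation and contraction in an exponentially weighted space is the standard way to construct center manifolds. It was developed for nonlocal equations by Faye and Scheel \cite{faye}. We prove what is needed directly.

\subsection{Linearization at the Gaussian Model}

\begin{lem}\label{lem.lin}
For $\|q\|_0\le1/10$ we have $\cF[q]=1+\cL q+\cN[q]$ with $\cN[0]=0$. Here $\cL$ is a convolution operator whose measure has all exponential moments and whose symbol is
\begin{align*}
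 \ell(z)=-\tfrac12z(1+z)^3J(z),\qquad
 J(z)=\int_0^1ue^{uz^2/2}\,du=\frac{4}{z^4}\Big\{1-\Big(1-\frac{z^2}2\Big)e^{z^2/2}\Big\}.
\end{align*}
There is an absolute constant $C_0$ such that the derivative of $\cN$, taken under the integral sign, satisfies
\begin{align}\label{eq.lip}
 \|\cN'[q]h\|_\eta\le C_0\|q\|_0\|h\|_\eta,\qquad0\le\eta\le1 .
\end{align}
\end{lem}

\begin{proof}
Put $h^*=\sup_{|r|\le|y|}|h(s+r)|$, so that $h^*\le\|h\|_\eta e^{\eta|s|+\eta|y|}$. Differentiation in the direction $h$ multiplies the positive integrands in \eqref{eq.ZD} by factors of modulus at most $|y|h^*$. Hence the derivative of $Z^ke^{-D}$ in $j\le2$ directions $h_1,\dots,h_j$ is at most
\begin{align}\label{eq.der}
 C|y|^j\,h_1^*\cdots h_j^*\,|Z|^k(1+D)^je^{-D}
\end{align}
in modulus. By \eqref{eq.dom} this is integrable, and $\|\cF''[q](h_1,h_2)\|_\eta\le C_0\|h_1\|_0\|h_2\|_\eta$. We have $\cF[0]=1$. With $\cL=\cF'[0]$ we get $\cN'[q]h=\int_0^1\cF''[tq](q,h)\,dt$, which proves \eqref{eq.lip}.

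At $q=0$ we have $Z=y$ and $D=y^2/2$. So the measure of $\cL$ is a point mass $-2$ at the origin plus a density with Gaussian decay. The derivative of $D$ at $q=0$ is $\int_0^yr(y-r)h(s+r)\,dr$. For $h(s)=e^{zs}$, the derivative of $M_0$ is therefore $e^{zs}$ times
\begin{align*}
 -\sum_{n\ge0}\frac{z^n\,E[Y^{n+3}]}{n!\,(n+2)(n+3)}
 =-\frac z2\sum_{j\ge0}\frac{(z^2/2)^j}{j!\,(j+2)}=-\frac z2J(z),
\end{align*}
where $Y$ is standard normal. Linearizing \eqref{eq.factor} multiplies this by $(1+z)^3$.
\end{proof}

\begin{lem}\label{lem.inv}
There are $\eta\in(0,1/4]$ and convolution operators $\cK,\cB$, bounded on $\cX_0$ and $\cX_\eta$, such that for $h\in\cX_\eta$
\begin{align}\label{eq.KB}
 h=\cK h+\cB\cL h,\qquad(\cK h)'=-4\cL h .
\end{align}
For $F\in\cX_\eta$ and $t\in\R$, the problem $\cL h=F$, $h(0)=t$ has exactly one solution in $\cX_\eta$. It is $h=t+\cR F$, where $\cR$ is a bounded linear operator on $\cX_\eta$.
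\end{lem}

\begin{proof}
The function $J$ is positive on the imaginary axis, and $z^4J(z)-4$ decays rapidly as $|\Im z|\to\infty$ in $|\Re z|\le1$. So $J$ has no zero in some strip $|\Re z|\le2\eta\le1/2$. Since $\ell(z)=-z/4+O(z^2)$, the function $B(z)=1/\ell(z)+4/z$ is analytic on this strip. At infinity in the strip,
\begin{align*}
 B(z)=-\frac12+\frac{B_1}{1+z}+O(|z|^{-2})
\end{align*}
for a constant $B_1$. The first two terms are the symbols of a point mass and of $B_1e^r1_{\{r<0\}}\,dr$. By Fourier inversion and a shift of the contour to $\Re z=\pm2\eta$, the remainder is the symbol of a density that is $O(e^{-2\eta|r|})$. Thus $B$ is the symbol of an operator $\cB$ as required.

The measure of $\cL$ has total mass $\ell(0)=0$. Its tail function therefore has all exponential moments and symbol $\ell(z)/z$. Let $\cK$ have symbol $-4\ell(z)/z$. Comparing symbols gives \eqref{eq.KB}, and Fubini's theorem gives $-4\cL\int_0^sF=\cK F$.

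Consequently $h_0=-4\int_0^sF+\cB F$ solves $\cL h_0=F$. Integration from $0$ is bounded on $\cX_\eta$ and $\cL$ annihilates constants, so we may take $\cR F=h_0-h_0(0)$. Finally, if $\cL h=0$, then $h$ is constant by \eqref{eq.KB}.
\end{proof}

\subsection{Solutions Do Not Cross}

Keep this $\eta$, and fix $\delta\in(0,1/10)$ with $C_0\delta\|\cR\|\le1/2$. Write $\bar q=\max\{-\delta,\min\{q,\delta\}\}$ and consider the truncated equation
\begin{align}\label{eq.trunc}
 \cL q+\cN[\bar q]=\kappa-1,\qquad q\in\cX_\eta .
\end{align}
When $\|q\|_0\le\delta$, it is equivalent to exactness by Lemma~\ref{lem.equiv}.

\begin{lem}\label{lem.cross}
For all real $\kappa$ and $t$, equation \eqref{eq.trunc} has exactly one solution $q_{\kappa,t}$ with $q_{\kappa,t}(0)=t$. It depends continuously on $(\kappa,t)$. Any two solutions with the same $\kappa$ satisfy
\begin{align}\label{eq.cross}
 |q_1(s+r)-q_2(s+r)|\le2e^{\eta|r|}\,|q_1(s)-q_2(s)|\qquad\text{for all }s,r\in\R .
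\end{align}
\end{lem}

\begin{proof}
By Lemma~\ref{lem.inv} the problem is equivalent to $q=t+\cR(\kappa-1-\cN[\bar q])$. Truncation does not increase distances, so by \eqref{eq.lip} the right side is a contraction of $\cX_\eta$ with constant $1/2$. This gives existence, uniqueness, continuity and \eqref{eq.cross} at $s=0$. Translates of solutions are solutions, which gives \eqref{eq.cross} at every $s$.
\end{proof}

\subsection{Existence and Classification}

\begin{thm}\label{thm.bounded}
Let $\delta$ be the absolute constant fixed above.
\begin{enumerate}
\item[i)] For every $0<\varphi\le\delta^2$ there is an even function $v_\varphi$ on a bounded interval $(-b_\varphi,b_\varphi)$ that is exact at $\varphi$, with constant $\kappa_\Gamma(\sqrt\varphi)$. It satisfies $v_\varphi(0)=1$, its square root is strictly concave, and $v_\varphi(x)\sim(b_\varphi-|x|)^2$ at the endpoints.
\item[ii)] If all members of an exact model have skewness at most $2\delta$ in absolute value, then the model is an affine image of the Gaussian model, of a gamma model, or of one of the models in i).
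\end{enumerate}
\end{thm}

\begin{proof}
First consider any exact $q$ with $\|q\|_0\le\delta$, and let $\kappa$ be its constant. It is smooth by Lemma~\ref{lem.nef}. Applying \eqref{eq.cross} to $q$ and its small translates gives
\begin{align*}
 |q'(s+r)|\le2e^{\eta|r|}|q'(s)|.
\end{align*}
So either $q$ is constant or $q'$ has no zero. In the second case $q$ has distinct limits $q(\pm\infty)$. Dominated convergence in $M_0(s)=\kappa$ gives $\kappa_\Gamma(q(\pm\infty))=\kappa$. Since $\kappa_\Gamma$ is strictly increasing in the modulus of its argument, the limits are $\eps$ and $-\eps$ in some order, where $0<\eps\le\delta$ and $\kappa=\kappa_\Gamma(\eps)$. Hence $q$ has a zero, and by uniqueness it is a translate of
\begin{align*}
 q_\eps:=q_{\kappa_\Gamma(\eps),0}.
\end{align*}

For i), let $\eps=\sqrt\varphi$. By Example~\ref{ex.gamma}, the constants $\pm\eps$ solve \eqref{eq.trunc} with $\kappa=\kappa_\Gamma(\eps)$. By \eqref{eq.cross}, $q_\eps$ meets neither of them. Thus $|q_\eps|<\eps\le\delta$, and $q_\eps$ is exact. It is not identically zero, because $\kappa_\Gamma(\eps)>1$. So it is strictly monotone with limits $\pm\eps$. Its reflection $-q_\eps(-s)$ is also exact and vanishes at $0$, so $q_\eps$ is odd.

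If $q_\eps$ were increasing, \eqref{eq.ZD} would give $D\ge y^2/2$ at $s=0$, and so $\kappa\le1$. Therefore $q_\eps$ decreases from $\eps$ to $-\eps$. Normalize by $x(0)=0$ and $\sigma=\eps$ at $s=0$. Then $\sigma$ is even and decays exponentially in $|s|$, so $b_\varphi=\int_0^\infty\sigma\,ds$ is finite. The function $\sqrt{v_\varphi}=\sigma/\eps$ vanishes at $\pm b_\varphi$, and its slope $q_\eps/\eps$ decreases strictly from $1$ to $-1$. This proves i).

Part ii) follows from Lemma~\ref{lem.complete}, Example~\ref{ex.gamma} and the first paragraph.
\end{proof}

Different values of $\varphi$ in i) give different constants $\kappa$, and hence affinely inequivalent models.

\subsection{Shape of the New Models}

\begin{cor}\label{cor.pearson}
There is a neighborhood of $(0,0)$ in which every pair $(\rho_3,\rho_4)$ with $\rho_4<\frac32\rho_3^2$ is the skewness and excess kurtosis of a density from Theorem~\ref{thm.bounded}~i).
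\end{cor}

\begin{proof}
In an exact model, \eqref{eq.rec} gives $M_1=0$, $M_2=\kappa$, $M_3=2\kappa q$ and $M_4=\kappa(3+6q^2+2q')$. Hence $\rho_3=2q$ and $\rho_4-\frac32\rho_3^2=2q'$.

For $|t|\le\eps\le\delta$, the solution $q_{\kappa_\Gamma(\eps),t}$ is a translate of $q_\eps$ when $|t|<\eps$ and is constant when $|t|=\eps$. Let $m(\eps,t)$ be its derivative at $0$. The formula for $M_4$, Lemma~\ref{lem.cross} and dominated convergence show that $m$ is continuous. We have $m(|t|,t)=0$, while $m(\delta,t)$ is below a fixed negative number for small $t$. Take $t=\rho_3/2$ and apply the intermediate value theorem in $\eps$.
\end{proof}

\begin{cor}\label{cor.cycloid}
As $\varphi\to0$, we have $b_\varphi\to3\pi/4$ and $v_\varphi\to v_0$ locally uniformly, where the graph of $v_0^{1/3}$ is an affine image of a cycloid:
\begin{align*}
 x=\tfrac34(\alpha+\sin\alpha),\qquad v_0(x)=\Big(\frac{1+\cos\alpha}2\Big)^3,\qquad|\alpha|<\pi .
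\end{align*}
\end{cor}

\begin{proof}
Let $q=q_\eps$ and $u=\cK q$. By \eqref{eq.lip} and \eqref{eq.trunc}, $\|\cL q\|_0=O(\eps^2)$. So \eqref{eq.KB} gives $\|q-u\|_0+\|u'\|_0=O(\eps^2)$, and therefore $|q(s+r)-q(s)|\le C\eps^2(1+|r|)$.

For a constant $t$ we have $\cN[t]=\kappa_\Gamma(t)-1$. Comparing $q(s+\cdot)$ with the constant $q(s)$ by \eqref{eq.lip} yields $\cN[q](s)=\kappa_\Gamma(q(s))-1+O(\eps^3)$. Hence
\begin{align*}
 u'=-4\cL q=\tfrac13(u^2-\eps^2)+O(\eps^3),\qquad u(0)=O(\eps^2).
\end{align*}
By Gronwall's inequality, $q/\eps\to-\tanh(\tau/3)$ locally uniformly in $\tau=\eps s$. Thus $dx/d\tau=\sqrt{v_\varphi}\to\cosh^{-3}(\tau/3)$. Monotonicity of $q$ supplies a uniform exponential bound for large $|\tau|$, so $b_\varphi$ converges as well. The substitution $\sin(\alpha/2)=\tanh(\tau/3)$ gives the stated form.
\end{proof}

\begin{rem}
The first correction in the formal small dispersion expansion of \eqref{eq.exact} is $\varphi\,(2v'^2/v-3v'')/24$. For $v_0$ it equals $\varphi/12$, as it does for the gamma model. Theorem~\ref{thm.bounded} shows that all higher corrections can be absorbed by letting $v$ depend on $\varphi$. This is similar in spirit to Donaldson's passage from metrics of constant scalar curvature to balanced metrics \cite{donaldson}.
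\end{rem}

\section{Exact Models on the Half-Line}

This section turns to highly skewed models, where exactness leaves a whole function free. We absorb the dispersion into $v$ and take $\varphi=1$.

\begin{thm}\label{thm.half}
There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$, and let $P\in C^2(\R)$ be $1$-periodic with $|P'|,|P''|\le N/2$. Then there is a function $v$ on $(0,\infty)$ that is exact at $\varphi=1$ with constant $\kappa=e^{N/2}$, and that satisfies $v(x)\asymp e^Nx^2$ near $0$ and
\begin{align}\label{eq.tail}
 v(x)\sim\tfrac12e^Nx^3(\log x)^{-N/\log2}\,e^{-P(\log_2\log x)},\qquad x\to\infty .
\end{align}
All members of the model are infinitely divisible.
\end{thm}

In such a model, the mean and variance of a member are produced by rare observations far above its mean. Exactness thus expresses $v$ on one scale through $v$ on a much larger scale. We solve this recursion approximately and then correct the error by a fixed point argument. Below, $N$ is large, and all implied constants are absolute.

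\subsection{An Approximate Variance Function}

We use the coordinate $y=\log x$. Define $w=w(y)>0$ by
\begin{align}\label{eq.w}
 y=w+N\log_2w+P(\log_2w).
\end{align}
Then $w\,dy/dw=w+Q$, where $Q=\{N+P'(\log_2w)\}/\log2$ lies in $[0.7N,2.2N]$. So $w$ is an increasing $1$-Lipschitz bijection of $\R$ onto $(0,\infty)$. Put
\begin{align*}
 W=N+w,\qquad\hat y=y+W,\qquad G_0(y)=2y+W-\log2,\qquad\omega(y)=\min\Big\{1,\frac N{10w}\Big\}.
\end{align*}
We have $\omega\asymp N/W$. By periodicity $w(\hat y)=2w(y)$, and $Q$ takes the same value at $y$ and $\hat y$. The local Tweedie index of $e^{G_0}$ is
\begin{align*}
 p=p(y)=G_0'(y)=2+\frac w{w+Q}\in(2,3),
\end{align*}
and we set
\begin{align}\label{eq.gamma}
 \gamma=\frac1{p(y)-1}=\frac{w+Q}{2w+Q}=2-\frac{p(\hat y)}2\in(\tfrac12,1).
\end{align}
The construction rests on the inequality
\begin{align}\label{eq.key}
 \tfrac12\sqrt{p(p-1)}\;\omega(\hat y)\le0.8\,\omega(y).
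\end{align}
If $w\ge N/10$, it holds because $\omega(\hat y)=\omega(y)/2$ and $p<3$. If $w\le N/10$, it holds because $\omega(\hat y)\le\omega(y)$ and $p\le17/8$.

\begin{lem}\label{lem.corr}
There is a $C^1$ function $G_1$ with $|G_1|\le C\omega$ such that
\begin{align}\label{eq.corr}
 G_1(y)=\log\frac{\Gamma(\gamma+1)}{\Gamma(3/2)}-p\log\frac{\Gamma(\gamma)}{\Gamma(1/2)}+\frac{p-1}2\,G_1(\hat y).
\end{align}
Moreover,
\begin{align}\label{eq.slow}
 |p'|+|G_1'|+|(\log\omega)'|\le C/W\qquad\text{almost everywhere.}
\end{align}
\end{lem}

\begin{proof}
Let $\partial=w\,d/dw$. This operator commutes with the substitution $w\mapsto2w$. Both $3-p=Q/(w+Q)$ and $\partial p=w(Q-\partial Q)/(w+Q)^2$ are $O(\omega)$. The first two terms on the right of \eqref{eq.corr} form a smooth function of $p\in[2,3]$ that vanishes at $p=3$. Calling it $r_0$, we get $|r_0|+|\partial r_0|\le C\omega$.

Define $r_{j+1}(y)=\frac12(p-1)r_j(\hat y)$. In the norm $\|r\|=\sup|r|/\omega$, inequality \eqref{eq.key} gives
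\begin{align*}
 \|r_{j+1}\|\le0.8\|r_j\|,\qquad\|\partial r_{j+1}\|\le0.8\|\partial r_j\|+C\|r_j\|.
\end{align*}
So $G_1=\sum_jr_j$ solves \eqref{eq.corr}, and $|G_1|+|\partial G_1|\le C\omega$. Finally $d/dy=(w+Q)^{-1}\partial$, which gives \eqref{eq.slow}.
\end{proof}

Let $G=G_0+G_1$. We look for $v$ in the form
\begin{align*}
 v(e^y)=\exp\{G(y)+g(y)\},\qquad g\in\cC=\{g\in C(\R):|g|\le N^{-1/2}\omega\}.
\end{align*}
The set $\cC$ is closed and convex in $C(\R)$ with the topology of locally uniform convergence.

\subsection{Moments}

Fix $g\in\cC$. Since $G_1+g$ is bounded and $2<p<3$,
\begin{align}\label{eq.potter}
 C^{-1}\lambda^2\le v(\lambda x)/v(x)\le C\lambda^3\qquad(\lambda\ge1).
\end{align}
Choose the canonical parameter $\theta(x)=-\int_x^\infty dt/v(t)$. By \eqref{eq.potter},
\begin{align}\label{eq.thetasize}
 |\theta(x)|\asymp x/v(x)\asymp e^{-W(\log x)}/x ,
\end{align}
so $\theta$ maps $(0,\infty)$ onto $(-\infty,0)$.

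We now take $\theta<0$ as the independent variable, write $\mu=\mu(\theta)$, and define $X$ and $y$ by $X=-1/\theta=e^{\hat y}$. Unless an argument is shown, $W,p,\gamma$ are evaluated at this $y$. Formula \eqref{eq.thetasize} gives $|\theta(e^y)|\asymp1/X$, and it gives $|\theta(\lambda x)|\le C|\theta(x)|/\lambda$ for $\lambda\ge1$. Therefore
\begin{align}\label{eq.scales}
 \mu\asymp e^y=Xe^{-W},\qquad v(\mu)\asymp\mu X .
\end{align}

Put
\begin{align*}
 I_k(\theta)=\int_0^\infty x^k\,\frac{e^{-d_\beta(x,\mu)}}{\sqrt{2\pi e^Nv(x)}}\,dx .
\end{align*}
Let $\tilde g(T)=g(\hat y+\log T)$ for $|\log T|\le\sqrt W$, and $\tilde g(T)=0$ otherwise. Let $E_k$ denote expectation when $T$ is gamma distributed with shape $\gamma+k-1$ and scale $1$.

\begin{lem}\label{lem.mom}
For $1\le k\le4$, uniformly in $\theta<0$ and $g\in\cC$,
\begin{align*}
 I_k=e^yX^{k-1}\,\frac{\Gamma(\gamma+k-1)}{\Gamma(1/2)}\,
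 \exp\Big\{-\tfrac12G_1(\hat y)-\tfrac12E_k[\tilde g]+O(1/W)\Big\}.
\end{align*}
In particular, $I_k\asymp\mu X^{k-1}$.
\end{lem}

\begin{proof}
We have $(2\pi e^N)^{-1/2}X^2e^{-G_0(\hat y)/2}=e^y/\Gamma(1/2)$. The substitution $x=XT$ therefore gives
\begin{align}\label{eq.Ik}
 I_k=\frac{e^yX^{k-1}e^{-G_1(\hat y)/2}}{\Gamma(1/2)}
 \int_0^\infty T^k\Big(\frac{e^{G(\hat y)}}{v(XT)}\Big)^{1/2}e^{-d_\beta(XT,\mu)}\,dT .
\end{align}
For $t\ge\mu$, \eqref{eq.thetasize} and \eqref{eq.scales} give $|\theta(t)|\le Ce^{-W}/t$. So for $XT\ge\mu$, by \eqref{eq.dual},
\begin{align}\label{eq.dlin}
 d_\beta(XT,\mu)=T-\frac\mu X+\int_\mu^{XT}\theta(t)\,dt=T+O\big(e^{-W}(W+|\log T|)\big).
\end{align}
By \eqref{eq.potter} and \eqref{eq.dlin}, the integrand in \eqref{eq.Ik} is at most $CT^{k-3/2}$ for $T\le1$ and at most $CT^ke^{-T/2}$ for $T\ge1$. The range $|\log T|>\sqrt W$ thus contributes $O(e^{-\sqrt W/2})$. The same bound holds for the integral of $T^{k+\gamma-2}e^{-T}$ over that range.

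In the range $|\log T|\le\sqrt W$ we have $XT\ge\mu$ and $\hat y+\log T\ge y$. So \eqref{eq.slow} gives
\begin{align*}
 G(\hat y+\log T)-G(\hat y)=p(\hat y)\log T+O\big((1+\log^2T)/W\big),
\end{align*}
and the error term is bounded. Also $\tilde g^2\le\omega(y)^2/N=O(1/W)$. By \eqref{eq.gamma} and \eqref{eq.dlin}, the integrand in this range equals
\begin{align*}
 T^{k+\gamma-2}e^{-T}\Big\{1-\tfrac12\tilde g(T)+O\big((1+\log^2T)/W\big)\Big\}.
\end{align*}
The integral in \eqref{eq.Ik} is hence $\Gamma(\gamma+k-1)\{1-\frac12E_k[\tilde g]+O(1/W)\}$. This is the claim, since $(E_k[\tilde g])^2=O(1/W)$.
\end{proof}

\subsection{The Fixed Point}

\begin{lem}\label{lem.fixed}
There is $g\in\cC$ for which $I_1(\theta)=\mu(\theta)$ for all $\theta<0$.
\end{lem}

\begin{proof}
Let a dot denote $d/d\theta$. By \eqref{eq.dual}, $\dot I_k=I_{k+1}-\mu I_k$, and $\dot\mu=v(\mu)$. Lemma~\ref{lem.mom} and \eqref{eq.scales} give
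\begin{align}\label{eq.dots}
 \dot I_1=I_2\{1+O(e^{-W})\},\qquad
 \ddot I_1=I_3-2\mu I_2+\{\mu^2-v(\mu)\}I_1=O(\mu X^2).
\end{align}
Since also $I_1\asymp\mu$, the function $I_1$ is an increasing bijection of $(-\infty,0)$ onto $(0,\infty)$. Define a new variance function by $v^+(I_1)=\dot I_1$, and write $v^+(e^u)=\exp\{G(u)+g^+(u)\}$.

We claim that $g^+\in\cC$. Put $y^+=\log I_1$. By Lemma~\ref{lem.mom},
\begin{align*}
 y^+-y&=\log\frac{\Gamma(\gamma)}{\Gamma(1/2)}-\tfrac12G_1(\hat y)-\tfrac12E_1[\tilde g]+O(1/W),\\
 \log\dot I_1&=G_0(y)+\log\frac{\Gamma(\gamma+1)}{\Gamma(3/2)}-\tfrac12G_1(\hat y)-\tfrac12E_2[\tilde g]+O(1/W).
\end{align*}
In particular $y^+-y=O(1)$, so \eqref{eq.slow} gives $G(y^+)=G_0(y)+G_1(y)+p\,(y^+-y)+O(1/W)$. Subtract this from $\log\dot I_1$. The main terms without $\tilde g$ cancel by \eqref{eq.corr}, and we are left with
\begin{align*}
 g^+(y^+)=\tfrac12\big(pE_1[\tilde g]-E_2[\tilde g]\big)+O(1/W)
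 =\tfrac12E_1\big[(p-T/\gamma)\,\tilde g\big]+O(1/W).
\end{align*}
Now $E_1[(p-T/\gamma)^2]=(p-1)^2+1/\gamma=p(p-1)$. By \eqref{eq.slow}, $|\tilde g|\le N^{-1/2}\omega(\hat y)\{1+O(N^{-1/2})\}$ and $\omega(y)=\omega(y^+)\{1+O(1/N)\}$. Also $1/W=O(\omega(y)/N)$. The Cauchy--Schwarz inequality and \eqref{eq.key} yield
\begin{align*}
 |g^+(y^+)|\le\{0.8+O(N^{-1/2})\}\,N^{-1/2}\omega(y^+).
\end{align*}
This proves the claim for large $N$.

By \eqref{eq.dots}, the derivative of $G+g^+$ is $I_1\ddot I_1/\dot I_1^2=O(1)$. So the functions $g^+$ are uniformly bounded and uniformly Lipschitz, and they lie in a compact subset of $\cC$. If $g_j\to g$ in $\cC$, dominated convergence shows that the canonical parameters, their inverses, and $I_1,I_2$ converge pointwise. With the Lipschitz bound, this gives $g_j^+\to g^+$ locally uniformly. The Schauder--Tychonoff theorem provides $g\in\cC$ with $g^+=g$.

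For this $g$ we have $\dot I_1=v(I_1)$, and $I_1\to\infty$ as $\theta\to0$. Integration gives $\int_{I_1}^\infty dt/v(t)=-\theta$, which says that $I_1=\mu$.
\end{proof}

\subsection{Exactness and Infinite Divisibility}

\begin{proof}[Proof of Theorem~\ref{thm.half}]
Take $g$ from Lemma~\ref{lem.fixed}. As $y\to-\infty$ we have $w\to0$, so $v(x)\asymp e^Nx^2$ near $0$. As $y\to\infty$ we have $G_1+g\to0$, and \eqref{eq.w} gives $w=y-N\log_2y-P(\log_2y)+o(1)$. This proves \eqref{eq.tail}.

For fixed $\mu$ and small $x$, \eqref{eq.dual} and \eqref{eq.thetasize} give $d_\beta(x,\mu)\ge C^{-1}e^{-N}\log(1/x)$. Hence $I_0$ is finite. Put
\begin{align*}
 L(\theta)=e^{\psi(\theta)}I_0(\theta)=\int_0^\infty\frac{e^{\theta x-\phi(x)}}{\sqrt{2\pi e^Nv(x)}}\,dx .
\end{align*}
Then $L'=e^\psi I_1=e^\psi\mu=(e^\psi)'$. As $\theta\to-\infty$, $L\to0$ by dominated convergence. Also $e^\psi\to0$, because $\psi'=\mu\asymp e^{-N}/|\theta|$ there. So $L=e^\psi$ and $I_0\equiv1$. This is exactness with $\kappa=e^{N/2}$.

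The $I_k$ are now the moments of $f(\cdot;\mu)$. A product of two or more moments of total order $j\le4$ is $O(e^{-W}\mu X^{j-1})$. So Lemma~\ref{lem.mom} and $I_1=\mu$ show that the cumulants are
\begin{align*}
 k_j=\mu X^{j-1}\,\frac{\Gamma(\gamma+j-1)}{\Gamma(\gamma)}\,\{1+O(N^{-1/2})\},\qquad j=2,3,4 .
\end{align*}
By Lemma~\ref{lem.nef}, $k_2=v$, $k_3=vv'$ and $k_4=v(vv')'$ at $\mu$. Therefore
\begin{align*}
 (\log v)''(\mu)=\frac{k_2k_4-2k_3^2}{k_2^4}=\frac{-p+O(N^{-1/2})}{\mu^2},\qquad
 \frac1{v(\mu)}=\frac{O(e^{-N})}{\mu^2}
\end{align*}
for every $\mu>0$. The second derivative of $\log f$ in $x$ is $-\frac12(\log v)''(x)-1/v(x)$, and this is positive for large $N$. Steutel's theorem gives infinite divisibility.
\end{proof}

Infinite divisibility means that each of these functions $v$ is the unit variance function of an exponential dispersion model in which every dispersion is admissible, as it is for the Tweedie models.

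\begin{cor}\label{cor.n}
For every sample size $n\ge1$ there is an infinite-dimensional family of affinely inequivalent laws on $(0,\infty)$ for which the renormalized saddlepoint approximation to the mean of $n$ observations is exact.
\end{cor}

\begin{proof}
Fix $N\ge N_0$. For each admissible $P$ with $P(0)=0$, take independent identically distributed $Y_1,\dots,Y_n$ whose sum has the density $f(\cdot;1)$ of Theorem~\ref{thm.half}. The mean of $nY_1,\dots,nY_n$ has this density, and Lemma~\ref{lem.nef} applies.

An affine equivalence between two of these laws must be a scaling, so that $v_2(x)=\lambda^2v_1(x/\lambda)$. By \eqref{eq.tail}, $P_1-P_2$ is then constant, and so it is zero.
\end{proof}

\begin{exam}
The choice $P=0$ gives an exact model whose variance function is comparable to a gamma variance function near zero and is inverse Gaussian at infinity, up to a power of $\log x$. The choices $P(t)=\sum_{j\ge1}a_j\sin(2\pi jt)$ with $8\pi^2\sum_jj^2|a_j|\le N$ give pairwise inequivalent exact models with the same normalizing constant.
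\end{exam}

\section{Conclusion}

\begin{table}[!t]
\renewcommand{\arraystretch}{1.4}
\caption{Variance functions for which the beta divergence density \eqref{eq.density} is exact.}
\label{tab.summary}
\centering
\begin{tabular}{l|l|l|l|l}\hline
{\bf Model} & $\Omega$ & $v(x)$ & $\kappa$ & {\bf Exact at}\\ \hline
Gaussian & $\R$ & $1$ & $1$ & every $\varphi$\\ \hline
Gamma & $(0,\infty)$ & $x^2$ & $\kappa_\Gamma(\sqrt\varphi)$ & every $\varphi$\\ \hline
Inverse Gaussian & $(0,\infty)$ & $x^3$ & $1$ & every $\varphi$\\ \hline
Theorem~\ref{thm.bounded} & $(-b_\varphi,b_\varphi)$ & $v_\varphi$ & $\kappa_\Gamma(\sqrt\varphi)$ & the chosen $\varphi\le\delta^2$\\ \hline
Theorem~\ref{thm.half} & $(0,\infty)$ & indexed by $N$ and $P$ & $e^{N/2}$ & $\varphi=1$\\ \hline
\end{tabular}
\end{table}

The three classical exact models are singled out by exactness at many dispersions, and no single dispersion suffices. Near the Gaussian model there is exactly one further family of uniformly small skewness, which joins each gamma model to its mirror image. At large skewness there is an infinite-dimensional family. For all of them, the full likelihood is given by the variance function through \eqref{eq.density}, with a known constant. Table~\ref{tab.summary} lists the models.

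Several questions remain. The new variance functions are obtained as fixed points and we have no closed forms for them, nor have we computed $\delta$ and $N_0$. We do not classify exact models without the bound on skewness. All new models have $\kappa>1$, so we also leave open whether there are further models with $\kappa=1$.

\section{Appendix - Exactness at Two Dispersions}

The models of Theorem~\ref{thm.bounded} approach the gamma model at each endpoint. We compute the rate of approach and show that it determines the dispersion.

\subsection{Linearization at the Gamma Model}

\begin{lem}\label{lem.root}
There are $\varphi_0>0$ and a strictly decreasing function $z(\varphi)=\frac23-\frac8{81}\varphi+o(\varphi)$ on $(0,\varphi_0]$, with values in $(0,1)$, such that $h_*(s)=e^{z(\varphi)\eps s}$ satisfies $\cF'[\eps]h_*=0$ for $\eps=\sqrt\varphi$.
\end{lem}

\begin{proof}
Let $0<z<1$ and $T=e^{\eps y}$. By \eqref{eq.ZD}, the derivative of $D$ at $q\equiv\eps$ in the direction $e^{z\eps s}$ is
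\begin{align*}
 \frac{e^{z\eps s}}{z\eps^3}\int_1^T\!\!\int_1^{w}\frac{w^z-u^z}{u^2}\,du\,dw
 =\frac{e^{z\eps s}}{z\eps^3}\Big\{\frac{T^{z+1}-1}{z+1}-\frac{T^z-T}{z-1}\Big\}.
\end{align*}
Under the law proportional to $e^{-D}dy$, the variable $T$ is gamma distributed with mean $1$ and shape $1/\varphi$. Put $m=E[T^z]=\varphi^z\Gamma(z+1/\varphi)/\Gamma(1/\varphi)$, so that $E[T^{z+1}]=(1+\varphi z)m$. The expression in braces has expectation $2\{1-m(1-\varphi\zeta)\}/(z^2-1)$, where $\zeta=z(z-1)/2$. So the derivative of $M_0$ vanishes identically in $s$ when $m(1-\varphi\zeta)=1$. By the linearization of \eqref{eq.factor}, the derivative of $\cF$ then vanishes too.

By \eqref{eq.stirling},
\begin{align*}
 \chi(z,\varphi):=\varphi^{-2}\log\{m(1-\varphi\zeta)\}
 =-\frac{z(z^2-1)(3z-2)}{24}+\varphi\,\frac{\zeta^2(1-\zeta)}3+O(\varphi^2),
\end{align*}
and $\chi$ is $C^1$ up to $\varphi=0$. At $(z,\varphi)=(2/3,0)$ we have $\chi=0$, $\partial_z\chi=5/108$ and $\partial_\varphi\chi=10/2187$. The implicit function theorem gives a $C^1$ root $z(\varphi)$ with $z(0)=2/3$ and $z'(0)=-8/81$.
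\end{proof}

\subsection{Rigidity}

Put $\delta_1=\min\{\delta,\sqrt{\varphi_0},\eta/2\}$.

\begin{lem}\label{lem.rate}
For $0<\eps\le\delta_1$ and every $r\in\R$,
\begin{align*}
 \lim_{s\to-\infty}\frac{\eps-q_\eps(s+r)}{\eps-q_\eps(s)}=e^{z(\eps^2)\eps r}.
\end{align*}
\end{lem}

\begin{proof}
Let $h=\eps-q_\eps$ and $h_s=h(s+\cdot)/h(s)$. Subtracting the equations \eqref{eq.trunc} for $\eps$ and for $q_\eps(s+\cdot)$ gives
\begin{align*}
 \cL h_s+\cA_sh_s=0,\qquad\cA_s=\int_0^1\cN'[\eps-t\,h(s+\cdot)]\,dt .
\end{align*}
By Lemma~\ref{lem.root}, $\cL h_*+\cN'[\eps]h_*=0$. Also $h_s(0)=h_*(0)=1$ and $\|\cR\cA_s\|\le1/2$. Lemma~\ref{lem.inv} therefore gives
\begin{align*}
 \|h_s-h_*\|_\eta\le2\|\cR\|\,\|(\cA_s-\cN'[\eps])h_*\|_\eta .
\end{align*}
Since $h_*\in\cX_{\eta/2}$, the functions $(\cA_s-\cN'[\eps])h_*$ are bounded in $\cX_{\eta/2}$ by \eqref{eq.lip}. As $s\to-\infty$, $h(s+\cdot)\to0$ boundedly and locally uniformly. By \eqref{eq.der} and dominated convergence, these functions tend to zero locally uniformly. Hence they tend to zero in $\cX_\eta$.
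\end{proof}

\begin{thm}\label{thm.two}
Let $v$ be exact at two dispersions $\varphi_1>\varphi_2$. Suppose that all members at $\varphi_1$ have skewness at most $2\delta_1$ in absolute value. Then the model is an affine image of a Gaussian or gamma model.
\end{thm}

\begin{proof}
Suppose not. By Theorem~\ref{thm.bounded}, the model at $\varphi_1$ is one of the bounded models. Multiply $v$ by a constant, and divide both dispersions by it, so that $\sup(\sqrt v)'=1$. Let $\tau=\int dx/\sqrt v$, measured from the midpoint of $\Omega$, and let $\tilde q(\tau)=(\sqrt v)'(x(\tau))$.

With $\eps_j=\sqrt{\varphi_j}\le\delta_1$, the half skewness at $\varphi_j$ is $\eps_j\tilde q(\eps_js)$. By the proof of Theorem~\ref{thm.bounded} it equals $q_{\eps_j}(s)$. Lemma~\ref{lem.rate} with $r=1/\eps_j$ gives
\begin{align*}
 \lim_{\tau\to-\infty}\frac{1-\tilde q(\tau+1)}{1-\tilde q(\tau)}=e^{z(\varphi_j)},\qquad j=1,2 .
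\end{align*}
The left side does not depend on $j$, whereas $z$ is strictly decreasing. This is a contradiction.
\end{proof}

\begin{exam}
Take a density from Theorem~\ref{thm.bounded}~i) with $\varphi\le\delta_1^2$. The mean of $n$ independent copies has variance function $v_\varphi$ and dispersion $\varphi/n$. If its renormalized saddlepoint approximation is exact, then exponential tilting shows that $v_\varphi$ is exact at $\varphi/n$. So the approximation is exact for $n=1$ and for no $n\ge2$.
\end{exam}

\end{document}
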